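\documentclass[11pt]{article}

\usepackage[margin=1.02in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Etr}{\mathbf E}
\newcommand{\1}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
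\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\gam}{\gamma}
\newcommand{\lB}{\ell_{\mathrm B}}
\newcommand{\mr}{m^{\mathrm{rand}}}
\newcommand{\md}{m^{\mathrm{det}}}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\Mass}{Mass}
\DeclareMathOperator{\SwapReg}{SwapReg}
\DeclareMathOperator{\SwapAgn}{SwapAgn}
\DeclareMathOperator{\SMC}{SMC}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Lad}{Lad}
\DeclareMathOperator{\Fro}{Fro}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Ber}{Ber}

\title{Minimax Rates for Swap-Agnostic Learning\\ of Nonparametric Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A swap-agnostic predictor competes with a benchmark that may pick a new
hypothesis for every predicted value.  Fast rates for this problem are known
for finite classes.  We determine the minimax rates for infinite classes, and
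find that they depend on geometry that entropy does not measure.

Our main result gives the sample complexity of swap-agnostic learning for the
Lipschitz functions on \emph{every} metric space, up to logarithmic factors.
It is governed by a two-scale packing number, which we call the ladder
number.  For learners that must output a deterministic predictor, it is
governed by a different number, of Frostman type.  On the unit interval, where
agnostic learning has excess risk $m^{-2/3}$ from $m$ samples, the
swap-agnostic rate is $\widetilde\Theta(m^{-4/7})$ for randomized predictors
and $\widetilde\Theta(m^{-1/2})$ for deterministic ones.  Randomizing the
prediction therefore saves a polynomial factor in samples.  The same two
numbers characterize swap multicalibration, which on the interval takes
$\widetilde\Theta(\eps^{-5/2})$ and $\widetilde\Theta(\eps^{-3})$ samples,
respectively.

For arbitrary classes with fat-shattering dimension $O(\gam^{-\beta})$, we
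show that the worst-case rate is $m^{-2/(\beta+3)}$ when $\beta\le2$ and
$m^{-2/(2\beta+1)}$ when $\beta\ge2$.  The same exponents are optimal online
under the sequential dimension, which answers a question of
\citet{okoroafor2026fast}.  All of the swap-agnostic upper bounds hold
simultaneously for every Lipschitz proper loss.
\end{abstract}

\tableofcontents

\section{Introduction}

Swap-agnostic learning \citep{gopalan2023swap} asks for a predictor that
cannot be improved by someone who reads its prediction and only then chooses
a hypothesis from a class $\cH$.  For a distribution $\cD$ over
$(X,Y)\in\cX\times\{0,1\}$ and a possibly randomized prediction
$p\sim\hat p(X)$, the quantity to be made small is
\begin{equation}
  \SwapAgn_\cD(\ell,\cH)
  =\sup_{\phi:[0,1]\to\cH}
  \E\big[\ell(p,Y)-\ell(\phi(p)(X),Y)\big].
  \label{eq:swapagn}
\end{equation}
Constant maps $\phi$ give ordinary agnostic learning.  The basic statistical
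question is how many more samples the general benchmark requires.

\citet{okoroafor2026fast} obtains excess risk
$\widetilde O((\log|\cH|/m)^{2/3})$ for finite classes and Lipschitz proper
losses.  At accuracy $\eps$ this is $\eps^{-1/2}$ times the agnostic sample
size for the square loss, and $\eps^{-1/2}$ is the number of values on the
algorithm's prediction grid.  That paper leaves infinite classes open.

\begin{question}[Infinite classes]
What are the optimal swap-agnostic rates, online and offline, for infinite
classes of a given complexity?
\end{question}

A worst-case answer need not describe any class that is used in practice.
A learner chooses its own level sets, and it pays for many of them only if
$\cH$ can force it to keep them apart.  The lower bound of
\citet{okoroafor2026fast} does this by writing the true mean into the
context.  Smooth functions on a cube come with no such hint.  There is also
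the form of the output to consider: the online-to-batch learner returns a
randomized predictor, while a user would usually prefer equal inputs to
receive equal predictions.

\begin{question}[Individual classes]
Which property of a given class determines its swap-agnostic sample
complexity?  Does the answer change if the predictor must be deterministic?
\end{question}

We settle the first question.  We settle the second for the basic family of
nonparametric regression, the Lipschitz functions on a metric space, with no
assumption on the space.

\subsection{Contributions}

\paragraph{Every metric space.}
An \emph{$(\eps,\gam)$-ladder} is a set of points divided into some number
$N$ of layers, so that each layer is $\gam$-separated and the whole set is
$N\eps$-separated.  Let $\Lad(\eps,\gam)$ be the largest size of a ladder.
Up to logarithmic factors in the accuracy and the sample size, swap-agnostic
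learning of the $1$-Lipschitz functions under the square loss takes
\begin{equation}
  \sup_{\eps\le\gam\le\sqrt\eps}\ (\gam/\eps)^2\,\Lad(\eps,\gam)
  \label{eq:intro-main}
\end{equation}
samples (Theorem~\ref{thm:rand}).  Letting $\gam$ range up to $1$ gives the
sample complexity of swap multicalibration.  The characterization covers
every class that is closed under maxima, minima and $1$-Lipschitz
postprocessing (Remark~\ref{rem:lattice}).

\paragraph{Deterministic predictors.}
For deterministic predictors, \eqref{eq:intro-main} holds with $\Lad$
replaced by the largest size of a set in which every subset of diameter
$r<\gam$ has at most $1+r/\eps$ points (Theorem~\ref{thm:det}).  This can be
polynomially larger.

\paragraph{H\"older classes.}
For $\alpha$-H\"older functions on $[0,1]^d$ with $\alpha\le1$, put
$\beta=d/\alpha$.  The sample complexity is
$\widetilde\Theta(\eps^{-\theta})$, with $\theta$ as in Table~\ref{tab:rates}
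(Corollary~\ref{cor:holder}).  For comparison, agnostic learning has
$\theta=1+\beta/2$ when $\beta\le2$ \citep{rakhlin2017empirical}.
Randomization gives a polynomial saving exactly when $\beta<3$, and the
randomized rates have a phase transition at $\beta=1+\sqrt3$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llccc}
\toprule
Task & Predictor & $\theta$ & $\beta=1$ & $\beta=2$\\
\midrule
Swap-agnostic learning & randomized
 & $\max\{1+\frac\beta2+\frac{\beta}{2\beta+2},\,\beta\}$ & $7/4$ & $7/3$\\
 & deterministic & $\max\{\frac{\beta+3}2,\,\beta\}$ & $2$ & $5/2$\\
Swap multicalibration & randomized
 & $\max\{2+\frac\beta{\beta+1},\,\beta\}$ & $5/2$ & $8/3$\\
 & deterministic & $\max\{3,\,\beta\}$ & $3$ & $3$\\
\bottomrule
\end{tabular}
\caption{Minimax sample-complexity exponents for H\"older classes.}
\label{tab:rates}
\end{table}

\paragraph{Arbitrary classes.}
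If $\cH$ has fat-shattering dimension $O(\gam^{-\beta})$, one predictor has
excess risk $\widetilde O(m^{-2/\max\{\beta+3,\,2\beta+1\}})$ for all
Lipschitz proper losses.  The same bound holds for average swap regret under
the sequential dimension (Theorem~\ref{thm:general}), and both bounds are
optimal for every $\beta>0$ (Theorem~\ref{thm:general-lb}).  The dimension
does not determine the rate of an individual class: we give three classes
with $\beta=1$ whose rates are $m^{-2/3}$, $m^{-4/7}$ and $m^{-1/2}$
(Example~\ref{ex:free}).

\subsection{Technical overview}

Our learner for Lipschitz classes starts with clusters of radius $\eps$ and
merges them over logarithmically many rounds, doubling the radius each time.
A Lipschitz function varies by $O(\gam)$ on a ball of radius $\gam$.
Clusters in such a ball can therefore be merged at cost $O(\eps)$ if their
label means agree to within $\eps/\gam$.  Estimating a mean that accurately
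takes $(\gam/\eps)^2$ samples.  This explains the first factor in
\eqref{eq:intro-main}, and the second counts the clusters that remain.
Merging by rounded means leaves about $\gam/\eps$ clusters in a ball, and
this turns out to be optimal for deterministic predictors.

A randomized predictor has one more operation available.  It can move a
cluster's mean onto a coarse grid by adding a fraction of a nearby cluster.
Two clusters that have been moved to the same grid point can later be merged
across a long distance.  Our calibrated rounding lemma
(Lemma~\ref{lem:rounding}) shows that this can be done throughout a ball with
only \emph{two} clusters left over.  Thus a ball of radius $N\eps$ creates at
most two new clusters, whose values are then placed on a grid of about $N$
points.  At a later radius $\gam$, the surviving clusters of that generation
form a ladder whose layers are indexed by their values.

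For the lower bound, assign means about $1/N$ apart to the layers of a ladder
and perturb each point's mean by about $\eps/\gam$.  A prediction that fits
the wrong layer is exposed by a Lipschitz function of size $N\eps$.  A
prediction that fits the right layer is exposed by a function of size $\gam$,
unless the perturbation has been learned.  For deterministic predictors the
points can be packed more densely.  The reason is that a whole point must be
assigned to one level set, and a counting argument shows that any level set
then contains many isolated errors that nothing cancels.

\subsection{Relation to prior work}

Multicalibration is due to \citet{hebertjohnson2018}.  Its equivalence with
swap guarantees for the square loss was developed by \citet{gopalan2023swap}
and \citet{globusharris2023}.  Quantitative bounds were given by
\citet{garg2024oracle}, \citet{luo2025improved} and
\citet{okoroafor2026fast}.  \citet{okoroafor2026erm} treats swap
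multicalibration for VC classes, and \citet{farina2026blackbox} reduce online
multicalibration to online learning.  \citet{collina2026sample} determine the
worst-case sample complexity $\widetilde\Theta(\eps^{-3})$ of
multicalibration, and \citet{noarov2026deterministic} attain it with
deterministic predictors.  Our separation is consistent with this.  It shows
that for a particular class, randomized predictors can beat the worst-case
rate while deterministic ones cannot.  We know of no earlier polynomial
separation of this kind for offline learning.

Several of our ingredients have precedents.  The telescoping over scales is
the standard argument for empirical Wasserstein distances
\citep{dudley1969speed,weed2019sharp}.  Transporting a predictor to a
calibrated one is the viewpoint of \citet{blasiok2023unifying}, and
cancelling bias by deliberate misprediction is familiar from online
calibration \citep{qiao2021stronger}.  \citet{hu2026swap} and
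\citet{huang2026instance} use several resolutions in the space of
predictions; our resolutions are tied to distances between contexts.  The
growth condition in the deterministic theorem is a discrete form of the one
in Frostman's lemma \citep{mattila1995geometry}.

The upper bound for arbitrary classes combines two known tools: the
second-order multicalibration algorithm of \citet{okoroafor2026fast}, and
chaining as used in online regression
\citep{rakhlin2014online,gaillard2015chaining}.  Its quadratic rounding cost
also appears in \citet{fishelson2025full}.  The matching lower bound uses a
hint in the context, following \citet{hu2026recalibration} and
\citet{okoroafor2026fast}.

\section{Preliminaries}

Throughout, $c,C,C_0,C_1,\ldots$ are positive universal constants, and the
usual measurability conditions are assumed.  We write $\E$ for expectation
over a test example and its prediction with the predictor held fixed, and
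$\Etr$ for expectation over training, including any prior on $\cD$.  Let
$\Gamma_N=\{0,1/N,\ldots,1\}$.

\subsection{Predictors and losses}

A \emph{predictor} is a Markov kernel from $\cX$ to a finite subset of
$[0,1]$.  It is \emph{deterministic} if it is a function.  In both cases the
learner that produces it may use random bits and may choose the finite range
after seeing the data.

In the online protocol, the learner sees $x_t$ and draws $p_t$.  The label
$y_t$ may depend on the past and on the law of $p_t$, but not on the draw.
The swap regret is
\[
  \SwapReg_T(\ell,\cH)=\sup_{\phi:[0,1]\to\cH}\sum_{t=1}^T
  \big[\ell(p_t,y_t)-\ell(\phi(p_t)(x_t),y_t)\big].
\]

Let $\cL$ be the set of proper losses $\ell:[0,1]\times\{0,1\}\to\mathbb R$
that are $1$-Lipschitz in the prediction.  It contains the half-Brier loss
$\lB(p,y)=\frac12(p-y)^2$, which we use for lower bounds.  The only fact we
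need about $\cL$ is the following.

\begin{lemma}[{\citealp[Lemma~4.2]{okoroafor2026fast}}]
\label{lem:loss}
For each $\ell\in\cL$ there is a $1$-Lipschitz $\psi:[0,1]\to\mathbb R$ with
$\psi(0)=0$ such that, for all $p,q\in[0,1]$ and $y\in\{0,1\}$,
\[
  \ell(p,y)-\ell(q,y)\le2(y-p)g-g^2,\qquad g=\psi(p)-\psi(q).
\]
\end{lemma}

Here $\psi$ is $\frac12(\ell(\cdot,1)-\ell(\cdot,0))$ plus a constant.

\subsection{Lipschitz classes}

Let $(\cX,\rho)$ be a metric space, and let $\Lip$ be the class of
$1$-Lipschitz functions $\cX\to[0,1]$.  For $\gam>0$, define
\[
  \SMC_\gam=\sup_{(g_v)}\E\big[(Y-p)\,g_p(X)\big],
\]
where a separate $1$-Lipschitz function $g_v:\cX\to[-\gam,\gam]$ is chosen
for each predicted value $v$.  Such a function may be specified on any subset
of $\cX$, by McShane's extension theorem and clipping.

We study two tasks, and attach a \emph{top scale} $b$ to each.
\begin{itemize}[nosep]
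\item \emph{Swap-agnostic learning:} the error is $\SwapAgn_\cD(\lB,\Lip)$,
and $b=\sqrt\eps$.
\item \emph{Swap multicalibration:} the error is $\SMC_1$, and $b=1$.
\end{itemize}
For either task, $\mr(\eps)$ is the least sample size at which some learner
has expected error at most $\eps$ for every $\cD$.  We define $\md(\eps)$ in
the same way for learners that output deterministic predictors.

\subsection{Ladders and Frostman sets}

A set is \emph{$r$-separated} if distinct points are at distance at least $r$.

\begin{definition}
Let $0<\eps\le\gam\le1$, and let $S\subseteq\cX$ be finite.
\begin{enumerate}[label=(\roman*),nosep]
\item $S$ is an \emph{$(\eps,\gam)$-ladder} if, for some $N\ge1$, it is
$N\eps$-separated and is the disjoint union of $N$ possibly empty
$\gam$-separated sets, called layers.
\item $S$ is an \emph{$(\eps,\gam)$-Frostman set} if every subset of $S$ of
diameter $r<\gam$ has at most $1+r/\eps$ points.
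\end{enumerate}
Let $\Lad(\eps,\gam)$ and $\Fro(\eps,\gam)$ be the suprema of $|S|$ in the two
cases, and put
\[
  \mathfrak L(\eps,b)=\sup_{\eps\le\gam\le b}(\gam/\eps)^2\Lad(\eps,\gam),
  \qquad
  \mathfrak F(\eps,b)=\sup_{\eps\le\gam\le b}(\gam/\eps)^2\Fro(\eps,\gam).
\]
\end{definition}

A $\gam$-separated set is a ladder with one layer, so we may always assume
$N\eps\le\gam$.  Every ladder is a Frostman set: a subset of diameter $r<\gam$
has at most $N$ points, and $r\ge N\eps$ if it has more than one.

\section{Lipschitz Classes on Arbitrary Metric Spaces}

The next two theorems are our main results.  In both, $(\cX,\rho)$ is any
metric space, $\eps\in(0,1/2]$, $\Lambda=\log_2(2/\eps)$, and the task is
either swap-agnostic learning or swap multicalibration, with its top scale
$b$.

\begin{theorem}[Randomized predictors]
\label{thm:rand}
\[
  \mr(C\Lambda\eps)\le C\Lambda^2\,\mathfrak L(\eps,b)
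  \qquad\text{and}\qquad
  \mr(c\eps)\ge\tfrac12\mathfrak L(\eps,b).
\]
\end{theorem}

\begin{theorem}[Deterministic predictors]
\label{thm:det}
\[
  \md(C\Lambda\eps)\le C\Lambda\,\mathfrak F(\eps,b)
  \qquad\text{and}\qquad
  \md(c\eps/\Lambda^4)\ge\tfrac12\mathfrak F(\eps,b).
\]
\end{theorem}

For swap-agnostic learning, both upper bounds hold for the larger error
$\sup_{\ell\in\cL}\SwapAgn_\cD(\ell,\Lip)$.  Section~\ref{sec:rounding} proves
the rounding lemma, Section~\ref{sec:algorithm} gives the learner,
Section~\ref{sec:analysis} analyzes it, and Section~\ref{sec:lower} proves the
lower bounds.

\subsection{Calibrated rounding}
\label{sec:rounding}

Rounding a calibrated prediction to a prescribed set usually destroys
calibration.  Randomization restores it at twice the rounding cost, provided
two additional values are allowed.

\begin{lemma}[Calibrated rounding]
\label{lem:rounding}
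Let $Q$ be a finitely supported random variable in $[0,1]$, and let
$V\subset[0,1]$ be finite and nonempty.  There is a Markov kernel that
generates from $Q$ a variable $U\in[0,1]$ with at most two values outside $V$,
such that
\[
  \E[Q\mid U]=U,\qquad \E|Q-U|\le2\,\E\dist(Q,V).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rounding}]
For each atom $q$, fix a nearest point $t(q)\in V$.  We assign the mass of $Q$
to output values in steps.  Let $q_-\le q_+$ be the extreme atoms of the mass
that is still unassigned.

Suppose some remaining atom $q$ has $q_-<t(q)<q_+$.  If $q=t(q)$, assign all
its mass to $t(q)$.  Otherwise let $q'\in\{q_-,q_+\}$ lie on the other side of
$t(q)$ from $q$.  Assign to $t(q)$ the largest available masses $w$ from $q$
and $w'$ from $q'$ that satisfy $w|q-t(q)|=w'|q'-t(q)|$.  This mass has mean
$t(q)$ and contributes $2w\dist(q,V)$ to $\E|Q-U|$.  Each step exhausts an
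atom, so the process ends.

At the end, every remaining atom has $t(q)\le q_-$ or $t(q)\ge q_+$.  Since
$t(q)$ is nearest to $q$, it is the largest point of $V\cap[0,q_-]$ or the
smallest point of $V\cap[q_+,1]$.  Pool the remaining atoms according to
$t(q)$, which gives at most two pools, and assign each pool to its own mean
$u$.  For a pool with masses $w_q$ and common point $t$,
\[
  \sum_qw_q|q-u|\le\sum_qw_q\big(|q-t|+|t-u|\big)\le2\sum_qw_q|q-t|.
\]
No mass is charged twice, so the total cost is at most $2\,\E\dist(Q,V)$.
\end{proof}

\subsection{Algorithm}
\label{sec:algorithm}

Let $J=\lfloor\log_2(b/\eps)\rfloor$ and $\gam_j=2^j\eps$.  For $0\le j\le J$,
fix a maximal $\gam_j$-separated set $A_j\subseteq\cX$.  These sets are finite
whenever the claimed upper bound is finite.

The learner builds finite sets $\cZ_0,\ldots,\cZ_J$ of \emph{sites}.  A site
has a location in $\cX$ and a value in $[0,1]$.  An input $X$ is routed along
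a Markov chain $X\to Z_0\to\cdots\to Z_J$ with $Z_j\in\cZ_j$, and we write
$x_j$ and $v_j$ for the location and value of $Z_j$.  Training uses $J+1$
independent batches of $n$ examples.

At level $0$, create a site of value $0$ at each point of $A_0$, and route $X$
to a nearest one.  For $j=1,\ldots,J$, do the following.

\begin{enumerate}[label=(\arabic*)]
\item \emph{Estimate.}  Route a fresh batch to level $j-1$.  Let $\widehat P$
be the empirical law of $(Z_{j-1},Y)$.  Let $\hat y(z)$ be the mean label at
site $z$, or $1/2$ if $z$ was not visited.

\item \emph{Round.}  Give each $z\in\cZ_{j-1}$ a provisional value in
$\Gamma_{2^{j-1}}$.  The deterministic version takes the grid point nearest
to $\hat y(z)$.  The randomized version takes the grid point nearest to the
current value of $z$.

\item \emph{Thin.}  Retain a maximal set $W_j$ of sites in which any two with
the same provisional value are at distance at least $\gam_j$.  Retained sites
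enter $\cZ_j$ with their old locations and their provisional values.  By
maximality, each $z\in\cZ_{j-1}$ has a \emph{target} in $W_j$ with the same
provisional value, at distance less than $\gam_j$.

\item \emph{Route.}  The deterministic version sends every site to its target.

The randomized version groups the sites of $\cZ_{j-1}$ by their nearest point
$a\in A_j$.  In a group, let $V$ be the set of provisional values, and for
each $u\in V$ designate the target of one member with provisional value $u$.
Apply Lemma~\ref{lem:rounding} to $V$ and to the law of $\hat y(Z_{j-1})$
under $\widehat P$ conditioned on the group.  From a visited site $z$, draw
$U$ from the resulting kernel at $\hat y(z)$.  If $U\in V$, go to the
designated target of value $U$.  Otherwise go to a new site of $\cZ_j$ with
location $a$ and value $U$; each group creates at most two such sites.
Unvisited sites go to their own targets.
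\end{enumerate}

Finally, route the last batch to level $J$ and compute $\hat y$ as in step
(1).  The prediction is $p=\hat y(Z_J)$.  In both versions,
\begin{equation}
  \rho(X,x_0)\le\eps,\qquad\rho(x_{j-1},x_j)\le3\gam_j.
  \label{eq:moves}
\end{equation}

\subsection{Analysis of the algorithm}
\label{sec:analysis}

We first count the sites.  This is where the two packing numbers enter.

\begin{lemma}[Number of sites]
\label{lem:count}
For every training sample, $|\cZ_j|\le\Fro(\eps,\gam_j)$ in the deterministic
version, and $|\cZ_j|\le(4j+2)\Lad(\eps,\gam_j)$ in the randomized version.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
In the deterministic version, the sites of $\cZ_j$ have distinct locations in
$A_0$ and were retained at every level up to $j$.  Take a set of them with
diameter $r<\gam_j$.  If $r<\eps$, it has one point.  Otherwise
$\gam_{l-1}\le r<\gam_l$ for some $1\le l\le j$.  Its members then had distinct
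values in $\Gamma_{2^{l-1}}$ at level $l$, so there are at most
$2^{l-1}+1\le1+r/\eps$ of them.  The locations thus form a Frostman set.

In the randomized version, at most $2|A_j|\le2\Lad(\eps,\gam_j)$ sites are
created at level $j$.  Now consider the sites of $W_j$ that were created at a
fixed level $i<j$.  Their values were rounded to $\Gamma_{2^i}$ at level $i+1$
and have not changed since, because the grids are nested.  They are located
in $A_i$, at most two at each point, so they split into two families with
distinct locations.  Within a family the locations are $2^i\eps$-separated,
and those of equal value are $\gam_j$-separated by step (3).  Hence the sites
of nonzero value form an $(\eps,\gam_j)$-ladder with $2^i$ layers, and those
of value zero form a ladder with one layer.  Each $i$ therefore contributes
at most $4\Lad(\eps,\gam_j)$ sites.
\end{proof}

Choose $n=\lceil(8J+4)\mathfrak L(\eps,b)\rceil$ in the randomized version and
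$n=\lceil2\mathfrak F(\eps,b)\rceil$ in the deterministic version.  Then
\begin{equation}
  2|\cZ_j|/n\le4^{-j}\qquad(0\le j\le J).
  \label{eq:batch}
\end{equation}
Let $\eta_j=\E[Y\mid Z_j]$.  The next lemma shows that these conditional means
settle at a geometric rate.

\begin{lemma}[Movement of the means]
\label{lem:movement}
For $0\le j<J$, we have $\Etr\,\E|\eta_j-\eta_J|\le34\cdot2^{-j}$.  Moreover,
$\Etr\,\E(p-\eta_J)^2\le(\eps/b)^2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:movement}]
Put $B_j=\E|\eta_j-v_j|$ and $M_j=\E|v_j-v_{j-1}|$.  Let $\delta_j$ be the
$\ell_1$ distance between the true law of $(Z_j,Y)$ and its empirical law on
the batch routed to level $j$.  That batch is independent of the routing up to
level $j$, and the law has at most $2|\cZ_j|$ atoms.  Cauchy--Schwarz and
\eqref{eq:batch} give $\Etr\delta_j\le2^{-j}$.

Fix $j\ge1$.  Let $\widehat\E$ denote expectation when $(Z_{j-1},Y)$ is drawn
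from $\widehat P$ and then routed to level $j$.  The laws of $(Z_{j-1},Z_j,Y)$
under $\E$ and $\widehat\E$ are at $\ell_1$ distance $\delta_{j-1}$.  Hence
\begin{align*}
  B_j&=\sum_{z\in\cZ_j}\big|\E[(Y-v_j)\1\{Z_j=z\}]\big|
  \le\sum_{z\in\cZ_j}\big|\widehat\E[(\hat y-v_j)\1\{Z_j=z\}]\big|
     +\delta_{j-1},\\
  M_j&\le\widehat\E|v_j-\hat y|+\widehat\E|\hat y-v_{j-1}|+\delta_{j-1},
\end{align*}
where $\hat y=\hat y(Z_{j-1})$.  In the same way,
\[
  \widehat\E|\hat y-v_{j-1}|
  =\sum_{z\in\cZ_{j-1}}\big|\widehat\E[(Y-v_{j-1})\1\{Z_{j-1}=z\}]\big|
  \le B_{j-1}+\delta_{j-1}.
\]

In the deterministic version, $|\hat y-v_j|\le2^{-j}$.  In the randomized
version, all mass in a group with the same output value goes to one site.  By
Lemma~\ref{lem:rounding}, the empirical sum in the bound on $B_j$ is then
zero.  Since $v_{j-1}$ is within $2^{-j}$ of its group's set $V$, the same
lemma gives
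$\widehat\E|v_j-\hat y|\le2(\widehat\E|\hat y-v_{j-1}|+2^{-j})$.  In both
versions, therefore,
\[
  B_j\le2^{-j}+\delta_{j-1},\qquad
  M_j\le3B_{j-1}+4\delta_{j-1}+2^{1-j}.
\]
With $B_0\le1$, this yields $\Etr B_j\le3\cdot2^{-j}$ and
$\Etr M_j\le28\cdot2^{-j}$.  The first claim follows from
$\E|\eta_j-\eta_J|\le B_j+\sum_{i>j}M_i+B_J$.

For the second claim, a site of $\cZ_J$ visited $k$ times has mean squared
estimation error at most $1/(2k+2)$, including when $k=0$.  If the site has
probability $\mu>0$, then $k$ is binomial and $1/(k+1)$ has mean at most
$1/(n\mu)$.  Summing over sites and using \eqref{eq:batch} gives
$\Etr\,\E(p-\eta_J)^2\le4^{-J}/4\le(\eps/b)^2$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:rand}
and~\ref{thm:det}]
Let $(g_v)$ be any family of bounded $1$-Lipschitz functions, and write
\[
  g_p(X)=\big[g_p(X)-g_p(x_0)\big]
  +\sum_{j<J}\big[g_p(x_j)-g_p(x_{j+1})\big]+g_p(x_J).
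\]
Multiply by $Y-\eta_J$ and take expectations.  The last term contributes zero,
since it is a function of $Z_J$.  The $j$th term of the sum is a function of
$(Z_j,\ldots,Z_J)$, so the Markov property lets us replace $Y$ by $\eta_j$
there.  By \eqref{eq:moves},
\[
  \E[(Y-\eta_J)g_p(X)]
  \le R:=\eps+\sum_{j<J}3\gam_{j+1}\E|\eta_j-\eta_J|.
\]
The quantity $R$ does not depend on $(g_v)$, and Lemma~\ref{lem:movement}
gives $\Etr R\le(1+204J)\eps$.

It follows that $\SMC_1\le R+\E|\eta_J-p|$, which has expectation
$O(\Lambda\eps)$ when $b=1$.  For swap-agnostic learning, apply
Lemma~\ref{lem:loss} with $g_v(x)=\psi(v)-\psi(\phi(v)(x))$, which is
$1$-Lipschitz.  Since $2(\eta_J-p)g-g^2\le(\eta_J-p)^2$,
\[
  \sup_{\ell\in\cL}\SwapAgn_\cD(\ell,\Lip)\le2R+\E(\eta_J-p)^2.
\]
This has expectation $O(\Lambda\eps)$ when $b=\sqrt\eps$.  The learner uses
$(J+1)n$ samples, as claimed.
\end{proof}

\subsection{Lower bounds}
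\label{sec:lower}

Fix $\eps\le\gam\le1$.  Both lower bounds use a prior of the following form.
Take a finite set $S\subseteq\cX$, base means $q:S\to[1/4,3/4]$, and
$0<\sigma\le\eps/(8\gam)$.  Draw independent uniform signs $(\xi_x)_{x\in S}$.
Let $X$ be uniform on $S$, and let
\[
  Y\mid X\sim\Ber(f(X)),\qquad f(x)=q(x)+\sigma\xi_x.
\]
Throughout this subsection the sample size satisfies
\begin{equation}
  m\le\tfrac12(\gam/\eps)^2|S|.
  \label{eq:few}
\end{equation}

\begin{lemma}[The signs remain uncertain]
\label{lem:posterior}
Given the sample, the signs are independent, and their posterior means satisfy
$\Etr|\bar\xi_x|\le1/2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:posterior}]
The likelihood factors over $x\in S$.  The quantity $\Etr|\bar\xi_x|$ is the
total variation distance between the laws of the sample given $\xi_x=1$ and
given $\xi_x=-1$.  Since $f\in[1/8,7/8]$, their Kullback--Leibler divergence is
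at most $(m/|S|)(2\sigma)^2\cdot64/7\le1/2$.  Apply Pinsker's inequality.
\end{proof}

\begin{proposition}[Ladders are hard for all predictors]
\label{prop:ladder}
If $S$ is an $(\eps,\gam)$-ladder and \eqref{eq:few} holds, there is a prior
under which every learner has $\Etr\SMC_\gam\ge\eps/128$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:ladder}]
Let $S_1,\ldots,S_N$ be the layers, with $N\eps\le\gam$.  Give layer $k$ the
base mean $q_k=1/4+k/(2N)$, and take $\sigma=\eps/(8\gam)\le1/(8N)$.  For a
predicted value $v$, let $q_i$ be a nearest base mean.  For $x\in S_k$ define
\[
  g_v(x)=\frac{N\eps}4\sign(k-i)
  +\frac14\sum_{s\in S_i}(\xi_s-\bar\xi_s)\big(\gam/2-\rho(x,s)\big)_+,
\]
with $\sign(0)=0$.  The first term is $\frac12$-Lipschitz on $S$ because $S$ is
$N\eps$-separated.  The bumps in the second term have disjoint supports.  If
$x$ and $x'$ lie in the supports for distinct $s$ and $s'$, their heights add
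up to $\gam-\rho(x,s)-\rho(x',s')\le\rho(x,x')$.  So the second term is also
$\frac12$-Lipschitz.  Finally $|g_v|\le\gam$, and $g_v$ is admissible in
$\SMC_\gam$.

Condition on the sample and the learner's random bits, which fixes the
predictor.  We bound the posterior mean of $(f(x)-v)g_v(x)$ for every pair
$(x,v)$.  Suppose first that $k\ne i$.  Then
$(q_k-v)\sign(k-i)\ge1/(4N)$, so $(f(x)-v)\sign(k-i)\ge1/(8N)$.  The bump term
has mean zero and is independent of $f(x)$.  The posterior mean is thus at
least $\eps/32$.  If $k=i$, then $g_v(x)=\gam(\xi_x-\bar\xi_x)/8$, and the
posterior mean is $\gam\sigma(1-\bar\xi_x^2)/8$.

In both cases it is at least $\eps(1-|\bar\xi_x|)/64$, whatever $v$ is.
Average over the prediction and over $x$, and use Lemma~\ref{lem:posterior}.
\end{proof}

That proof bounds every pair $(x,v)$ separately, which is why randomization
cannot help against it.  The next proof chooses its test after seeing which
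points belong to a level set.

\begin{proposition}[Frostman sets are hard for deterministic predictors]
\label{prop:frostman}
If $S$ is an $(\eps,\gam)$-Frostman set and \eqref{eq:few} holds, there is a
prior under which every learner with deterministic output has
$\Etr\SMC_\gam\ge c\eps/\Lambda^2$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:frostman}]
Put $a=\eps/(32\Lambda)$ and $\sigma=a/\gam$.

\emph{Nearby points receive distant means.}  We choose $q$ one point at a
time so that $|q(x)-q(x')|\rho(x,x')\ge2a$ whenever $0<\rho(x,x')<\gam/2$.
Suppose the $k$th nearest neighbor of $x$ in $S$ is at distance
$\rho_k<\gam/2$.  The Frostman condition for $x$ and its first $k$ neighbors
gives $\rho_k\ge k\eps/2$, and in particular $k\le1/\eps$.  The values
forbidden for $q(x)$ therefore have total length at most
\[
  \sum_k\frac{4a}{\rho_k}\le\frac{8a}\eps\sum_{k\le1/\eps}\frac1k\le\frac14.
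\]
So a value in $[1/4,3/4]$ is always available.  After the perturbation by
$\pm\sigma$,
\begin{equation}
  |f(x)-f(x')|\,\rho(x,x')\ge a
  \qquad\text{whenever }0<\rho(x,x')<\gam/2.
  \label{eq:repulsion}
\end{equation}

\emph{Many errors are isolated.}  Fix $f$ and a level set
$B=\{x\in S:\hat p(x)=v\}$.  Write $e_x=f(x)-v$.  Call $x\in B$ \emph{bad} if
$|e_x|\ge\sigma$, and give it the radius $r_x=a/(16|e_x|)\le\gam/16$.  Call a
bad point \emph{isolated} if no other point of $B$ is at distance less than
$r_x$.

If a bad point $x$ is not isolated, choose such a point $x'$ as its parent.
By \eqref{eq:repulsion}, $|e_x-e_{x'}|>16|e_x|$.  Hence $x'$ is bad and
$r_{x'}<r_x/15$.  Following parents from $x$ thus leads to an isolated point
at distance less than $2r_x$.

Suppose two distinct bad points lead to the same isolated point, and both have
$|e|\in[t,2t)$ for some $t\ge\sigma$.  Their distance is less than
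$a/(4t)\le\gam/4$ and their means differ by less than $4t$, contradicting
\eqref{eq:repulsion}.  Each isolated point is therefore reached by at most
$1+\log_2(1/\sigma)\le7\Lambda$ bad points.

\emph{Isolated errors are detected.}  On $B$, put $g_v(x)=\sign(e_x)r_x/2$ at
isolated points and $g_v(x)=0$ elsewhere.  For distinct $x,x'\in B$, both
$|g_v(x)|$ and $|g_v(x')|$ are at most $\rho(x,x')/2$.  So $g_v$ is
$1$-Lipschitz on $B$, and it is bounded by $\gam$.  Each isolated point has
$e_xg_v(x)=a/32$.  Summing over level sets,
\[
  \SMC_\gam\ge\frac a{224\Lambda}\cdot
  \frac{|\{x\in S:|f(x)-\hat p(x)|\ge\sigma\}|}{|S|}.
\]
One of the two possible values of $f(x)$ is at least $\sigma$ from
$\hat p(x)$, and it has posterior probability at least $(1-|\bar\xi_x|)/2$.  By
Lemma~\ref{lem:posterior}, the last fraction has expectation at least $1/4$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:rand}
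and~\ref{thm:det}]
If $m<\frac12\mathfrak L(\eps,b)$, some $\gam\in[\eps,b]$ and some ladder
satisfy \eqref{eq:few}.  The same holds for $\mathfrak F$ and Frostman sets.
The two propositions give $\Etr\SMC_\gam\ge\lambda\eps$, with
$\lambda=1/128$ and $\lambda=c/\Lambda^2\le1$ respectively.  Since
$\SMC_1\ge\SMC_\gam$, this settles swap multicalibration.

For swap-agnostic learning, take $(g_v)$ admissible in $\SMC_\gam$ and let
$\phi(v)$ be $v+\lambda g_v$ clipped to $[0,1]$.  Then $\phi(v)\in\Lip$, and
clipping cannot increase its loss.  Expanding the square gives
\[
  \SwapAgn_\cD(\lB,\Lip)\ge\lambda\SMC_\gam-\lambda^2\gam^2/2.
\]
As $\gam^2\le\eps$, the right side has expectation at least $\lambda^2\eps/2$.
\end{proof}

\begin{remark}[Classes without a given metric]
\label{rem:lattice}
Any $\cH\subseteq[0,1]^\cX$ is contained in the Lipschitz class of the
pseudometric $\rho(x,x')=\sup_{h\in\cH}|h(x)-h(x')|$, so the upper bounds
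apply to it.  Suppose $\cH$ is also closed under pointwise maximum, pointwise
minimum, and composition with $1$-Lipschitz maps of $[0,1]$ to itself.  Then
the lower bounds apply too, by Stone's lattice argument.  Indeed, given
$u\in\Lip$ and points $x,x'$, composition gives an $h_{x,x'}\in\cH$
arbitrarily close to $u$ at both.  The function
$\max_{x\in S}\min_{x'\in S}h_{x,x'}$ is then equally close to $u$ on the
finite support $S$ of the hard distributions.
\end{remark}

\section{H\"older Classes}

The $\alpha$-H\"older functions on $[0,1]^d$, for $0<\alpha\le1$, are the
Lipschitz functions for $\rho(x,x')=\|x-x'\|_\infty^\alpha$.  Let
$\beta=d/\alpha$.  In this section, implied constants may depend on $d$ and
$\alpha$.

\begin{corollary}[H\"older rates]
\label{cor:holder}
For $0<\eps\le\gam\le1$,
\[
  \Lad(\eps,\gam)\asymp\gam^{-\beta}(\gam/\eps)^{\beta/(\beta+1)},
  \qquad
  \Fro(\eps,\gam)\asymp\gam^{-\beta}(\gam/\eps).
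\]
Consequently, the minimax sample complexities are those of
Table~\ref{tab:rates}.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
For $r\le1$, an $r$-separated set has $O(r^{-\beta})$ points.  A ladder with
$N\le\gam/\eps$ layers therefore has
$O(\min\{N\gam^{-\beta},(N\eps)^{-\beta}\})$ points.  The two terms are equal
at $N=(\gam/\eps)^{\beta/(\beta+1)}$, which gives the upper bound.
Conversely, let $u=\gam^{1/\alpha}$ and
$k=\lfloor(\gam/\eps)^{1/(d+\alpha)}\rfloor$.  Take
$S=(u/k)\mathbb Z^d\cap[0,1]^d$, with the $N=k^d$ residue classes modulo
$u\mathbb Z^d$ as layers.  Each layer is $\gam$-separated.  The whole set is
$\gam k^{-\alpha}$-separated, and $\gam k^{-\alpha}\ge N\eps$.  Its size is at
least $k^d\gam^{-\beta}$, as required.

The cube is covered by $O(\gam^{-\beta})$ sets of diameter less than $\gam$,
which bounds $\Fro$ from above.  Conversely, take the grid with spacing
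$u\eps/\gam$ in the first coordinate and $u$ in the others.  It has at least
$\gam^{-\beta}(\gam/\eps)$ points.  A subset of diameter $r<\gam$ lies on one
line, so its size is at most
$1+(r/\gam)^{1/\alpha}\gam/\eps\le1+r/\eps$.

Both expressions are powers of $\gam$.  Hence, up to constants, the suprema
defining $\mathfrak L$ and $\mathfrak F$ are attained at $\gam=\eps$ or
$\gam=b$.  Apply Theorems~\ref{thm:rand} and~\ref{thm:det}.
\end{proof}

\begin{example}[The same dimension with different rates]
\label{ex:free}
Let $\cX=\{1,2,\ldots\}$, with $\rho(k,l)=1/\min\{k,l\}$ for $k\ne l$.  As on
the unit interval, the packing number and the fat-shattering dimension of
$\Lip$ at scale $\gam$ are $\Theta(1/\gam)$.  The points $k>1/\gam$ form a set
of diameter less than $\gam$, so
\[
  \lfloor1/\gam\rfloor\le\Lad(\eps,\gam)\le\Fro(\eps,\gam)
  \le1/\gam+1+\gam/\eps.
\]
Both $\mathfrak L(\eps,\sqrt\eps)$ and $\mathfrak F(\eps,\sqrt\eps)$ are then
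$\Theta(\eps^{-3/2})$.  The swap-agnostic rate is
$\widetilde\Theta(m^{-2/3})$, the usual agnostic rate for this dimension.  On
the interval it is $\widetilde\Theta(m^{-4/7})$.  For the class of
Theorem~\ref{thm:general-lb} with $\beta=1$, it is
$\widetilde\Theta(m^{-1/2})$.
\end{example}

\section{General Hypothesis Classes}

We now allow any nonempty $\cH\subseteq[0,1]^\cX$, with randomized
predictors.  To treat both settings together, $m$ denotes the sample size
offline and the horizon online.  The \emph{error} for a loss $\ell$ is
$\SwapAgn_\cD(\ell,\cH)$ offline and $\SwapReg_m(\ell,\cH)/m$ online.  Let
$d(\gam)$ be the fat-shattering dimension of $\cH$ offline, and its sequential
fat-shattering dimension \citep{rakhlin2015sequential} online.  Shattering at
scale $\gam$ means margin $\gam/2$ on each side of the witness.

\begin{theorem}[Upper bound for arbitrary classes]
\label{thm:general}
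Let $\eps\in(0,1/2]$, and suppose
\begin{equation}
  m\ge\eps^{-1/2}\sup_{\eps\le\gam\le\sqrt\eps}(\gam/\eps)^2\,(1+d(\gam)).
  \label{eq:general}
\end{equation}
There is a learner, using $m$ rounds online or $2m$ samples offline, for which
the supremum of the error over $\ell\in\cL$ has expectation
$O(\eps\log^3m)$.  In particular, if $d(\gam)=O(\gam^{-\beta})$, the rate is
$\widetilde O(m^{-2/\max\{\beta+3,\,2\beta+1\}})$.
\end{theorem}

\begin{theorem}[Matching lower bound]
\label{thm:general-lb}
For every $\beta>0$ there is a class whose fat-shattering and sequential
fat-shattering dimensions are at most $1+\gam^{-\beta}$, and on which every
learner, online or offline, has worst-case expected error
$\Omega_\beta(m^{-2/\max\{\beta+3,\,2\beta+1\}})$ for $\lB$.
\end{theorem}

For a finite class, $d(\gam)\le\log_2|\cH|$.  Theorem~\ref{thm:general} then
gives $\widetilde O((\log(2|\cH|)/m)^{2/3})$ for all of $\cL$, which removes
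the $m^{-1/2}$ term from the bound of \citet{okoroafor2026fast} for this loss
family.

\subsection{Second-order multicalibration with a prior}

In this subsection and the next, in the online setting, $\E$ denotes the
average over the $m$ realized rounds, and a context includes the list of
earlier contexts.  For a test $g:\cX\times\Gamma_N\to\mathbb R$, put
$\Bias(g)=\E[(Y-p)g(X,p)]$ and $\Mass(g)=\E[g(X,p)^2]$.  The following is the
guarantee of \citet{okoroafor2026fast} with nonuniform initial weights.  We
include the proof, which follows his.

\begin{lemma}
\label{lem:engine}
Let $w$ be a probability distribution on a finite set of $[-1,1]$-valued
tests.  In either setting, there is a learner predicting in $\Gamma_N$ such
that, with probability at least $1-\delta$, every test satisfies
\[
  \Bias(g)\le\tfrac12\Mass(g)
  +C\Big(\frac1m\log\frac2{w(g)\delta}+\frac1{N^2}\Big).
\]
\end{lemma}

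\begin{proof}[Proof of Lemma~\ref{lem:engine}]
Write $g_t=g(x_t,p_t)$ and $U_t=(y_t-p_t)g_t-g_t^2/8$, so that
$|U_t|\le\frac98|g_t|$.  Give $g$ the weight $w(g)\exp(\sum_{s<t}U_s/16)$, and
let $F(v)$ be the weighted average of $g(x_t,v)$.  Predict $0$ if $F(0)\le0$,
and otherwise predict $1$ if $F(1)\ge0$.  In the remaining case, randomize
between two adjacent grid points so that $F(p_t)$ has mean zero.  Averaging
over the draw, for either label,
\[
  \Etr_t[(y_t-p_t)F(p_t)]\le\Etr_t|F(p_t)|/N\le\Etr_tF(p_t)^2/32+8/N^2.
\]
The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
$e^{U_t/16}\le1+\frac1{16}((y_t-p_t)g_t-g_t^2/32)$.  The weighted average of
$g_t^2$ is at least $F(p_t)^2$.  So the total weight grows in expectation by a
factor of at most $1+1/(2N^2)$ per round.  By Markov's inequality, with
probability $1-\delta/2$, every $g$ has
\[
  \sum_tU_t\le16\log\frac2{w(g)\delta}+\frac{8m}{N^2}.
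\]
This proves the online claim.

Offline, run this learner on the sample and output the uniform mixture of its
$m$ prediction rules.  Let $\Etr_{t-1}$ be expectation given the first $t-1$
rounds.  Then $\Etr_{t-1}e^{-U_t/4}\le\exp(-\Etr_{t-1}[U_t-U_t^2/4]/4)$.
Markov's inequality for the $w$-mixture of the resulting supermartingales
shows that, with probability $1-\delta/2$, every $g$ has
\[
  \sum_t\Etr_{t-1}[U_t-U_t^2/4]\le\sum_tU_t+4\log\frac2{w(g)\delta}.
\]
Since $U_t-U_t^2/4\ge(y_t-p_t)g_t-g_t^2/2$, the left side is at least
$m(\Bias(g)-\frac12\Mass(g))$ for the mixture.
\end{proof}

\subsection{Chaining}

Let $J=\lfloor\frac12\log_2(1/\eps)\rfloor$, $\gam_j=2^j\eps$ and
$\kappa=\log^2m$.  For $0\le j\le J$, condition \eqref{eq:general} gives
\begin{equation}
  1+d(\gam_j)\le m\sqrt\eps\,4^{-j},\qquad m\ge\eps^{-3/2},\qquad
  \eps\le4^{-J}\le4\eps.
  \label{eq:budget}
\end{equation}

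\begin{lemma}[Covers chosen before the labels]
\label{lem:covers}
There are finite classes $\cH_0,\ldots,\cH_J$ of $[0,1]$-valued functions,
with $\log|\cH_j|=O(\kappa m\sqrt\eps\,4^{-j})$, such that every $h\in\cH$ has
an approximant $h_j\in\cH_j$ with
\[
  \E\big(|h(X)-h_j(X)|-C\gam_j\big)_+=O(\kappa\eps^{3/2}).
\]
Online, the classes are fixed in advance and the bound holds on every
sequence.  Offline, they are computed from $m$ unlabeled examples and the
bound holds with probability $1-1/m$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:covers}]
Online, we use the experts of \citet{rakhlin2015sequential}.  There are at
most $(Cm/\gam)^{d(\gam)}$ functions of the context history such that, on every
sequence of length $m$, each $h\in\cH$ is within $C\gam$ of one of them in all
rounds.  Take $\gam=\gam_j$.

Offline, we use the covering bound of \citet{alon1997scale}.  On any $2m$
points, $\cH$ has a subset that covers it in the sup norm at radius $C_0\gam$
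and has log-cardinality $O((1+d(\gam))\log^2(2m/\gam))$.  Let $\cH_j$ be such
a cover of the unlabeled sample at scale $\gam_j$.  We claim that with
probability $1-1/m$, for all $i\le J$ and all $h,h'\in\cH$ that are within
$C_0\gam_i$ on the sample,
\begin{equation}
  \Pr\big[|h(X)-h'(X)|>5C_0\gam_i\big]=O(\kappa\sqrt\eps\,4^{-i}).
  \label{eq:tail}
\end{equation}
This is the usual double-sample argument.  Add $m$ ghost points, and replace
$h,h'$ by elements $\tilde h,\tilde h'$ of a cover of all $2m$ points.  The set
$\{|\tilde h-\tilde h'|>3C_0\gam_i\}$ misses the sample and contains every ghost
point with $|h-h'|>5C_0\gam_i$.  Under random swaps of paired points, a fixed
set of $k$ points misses the sample with probability at most $2^{-k}$.  A union
bound over $i$ and over pairs of cover elements, together with
\eqref{eq:budget}, proves \eqref{eq:tail}.

For $h$ and its representative $h_j$, the bound \eqref{eq:tail} applies for
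every $i\ge j$.  Integrating the tail bounds the required expectation by
$O(\kappa\sqrt\eps)\big(\sum_{i<J}\gam_i4^{-i}+4^{-J}\big)
=O(\kappa\eps^{3/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $N=\lceil\eps^{-1/2}\rceil$.  By Lemma~\ref{lem:loss}, it suffices to
bound $2\Bias(g)-\Mass(g)$ for all tests
\[
  g(x,v)=\psi(v)-\psi(\phi(v)(x)),
\]
where $\phi:\Gamma_N\to\cH$, and $\psi$ is $1$-Lipschitz with $\psi(0)=0$.
These functions $\psi$ have a sup-norm $\gam_j$-net of log-cardinality
$O(1/\gam_j)$, which is $O(m4^{-j})$ by \eqref{eq:budget}.  Let $\cG_j$ consist
of the tests with $\psi$ in this net and $\phi:\Gamma_N\to\cH_j$.  Then
$\log|\cG_j|=O(\kappa m4^{-j})$.  Summing the bound of
Lemma~\ref{lem:covers} over the $N+1$ hypotheses $\phi(v)$ shows that each $g$
has approximants $g_j\in\cG_j$ with
\[
  \E e_j=O(\kappa\eps),\qquad e_j=\big(|g-g_j|-C_1\gam_j\big)_+.
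\]
Let $\Delta_j$ be $g_j-g_{j+1}$ clipped to $[-3C_1\gam_j,3C_1\gam_j]$.
Clipping changes it by at most $e_j+e_{j+1}$, so
\begin{equation}
  \Bias(g)\le\Bias(g_J)+\sum_{j<J}\Bias(\Delta_j)+O((J+1)\kappa\eps).
  \label{eq:chain}
\end{equation}

Apply Lemma~\ref{lem:engine} with $\delta=1/m$, using a fresh sample in the
offline case, to the following $J+1$ families.  One consists of the tests
$g_J/2$ with $g_J\in\cG_J$.  For each $j<J$, another consists of the tests
$2^{-j}\Delta_j/(3C_1\gam_j)$ obtained from all pairs in
$\cG_j\times\cG_{j+1}$.  The prior chooses a family uniformly and then a member
uniformly.

A test in family $j$ has mass at most $4^{-j}$, and $N^{-2}\le4^{-j}$.  Its
bias is therefore $O(\kappa4^{-j})$, which means that
$\Bias(\Delta_j)=O(\kappa2^{-j}\gam_j)=O(\kappa\eps)$.  For the first family,
\[
  \Bias(g_J)\le\tfrac14\Mass(g_J)+O(\kappa\eps)
  \le\tfrac12\Mass(g)+\tfrac12\E(g-g_J)^2+O(\kappa\eps).
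\]
Also $\E(g-g_J)^2\le2C_1^2\gam_J^2+4\E e_J=O(\kappa\eps)$.  Substituting into
\eqref{eq:chain} gives $2\Bias(g)-\Mass(g)=O(\eps\log^3m)$ for all $g$.  The
failure events have total probability at most $2/m\le2\eps$, and the error is
always at most $1$.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:general-lb}]
Let $\cX=[1/4,3/4]\times\bigsqcup_{D\ge1}\{\pm1\}^D$ and $a_D=D^{-1/\beta}/4$.
For $s\subseteq[D]$, let $\chi_s$ be the corresponding parity on $\{\pm1\}^D$,
extended by zero to the other cubes.  The class consists of the functions
\[
  h_{D,s}(q,\omega)=q+a_D\chi_s(\omega).
\]
Those with $a_D\le\gam/3$ are within $2\gam/3$ of one another, and fewer than
$2^{1+\gam^{-\beta}}-1$ functions remain.  Shattering a set of size $k$, or a
tree of depth $k$, requires $2^k$ functions that are pairwise $\gam$ apart in
the sup norm.  So both dimensions are at most $1+\gam^{-\beta}$.

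Fix a large $D$, write $a=a_D$, and fix $\sigma\in[a,1/4]$.  Put
$N=\lfloor(32a\sigma)^{-1/2}\rfloor$ and $q_k=1/4+k/(2N)$ for $k\in[N]$.  Draw
independent uniform sets $s_1,\ldots,s_N\subseteq[D]$.  Let $X=(q_k,\omega)$,
with $k\in[N]$ and $\omega\in\{\pm1\}^D$ uniform, and let $Y$ have conditional
mean $f=q_k+\sigma\chi_{s_k}(\omega)$.  We show that the expected error is at
least $a\sigma/4$ whenever $m\le ND/(16\sigma^2)$.

Given the sample, the $s_k$ are independent.  Let $\Pi_k$ be the posterior of
$s_k$, and let $b_k(\omega)$ be the posterior mean of $\chi_{s_k}(\omega)$.  By
orthogonality, $\E_\omega b_k^2=\sum_s\Pi_k(s)^2\le\max_s\Pi_k(s)$.  Let $L_s$
be the likelihood ratio of the sample under $s_k=s$, relative to the null model
in which labels at $q_k$ have mean $q_k$.  Write $\Etr_0$ for expectation under
the null.  Then
$\Etr_0L_s^2\le(1+16\sigma^2/(3N))^m\le e^{D/3}$, and
\[
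  \Etr\max_s\Pi_k(s)=2^{-D}\,\Etr_0\max_sL_s
  \le2^{-D}\Big(\sum_s\Etr_0L_s^2\Big)^{1/2}\le e^{-D/6}.
\]
Hence $\Etr\,\E_\omega|b_k|\le e^{-D/12}\le a\sigma/2$ for large $D$.

For a predicted value $v$, let $q_i$ be a nearest base mean and choose
$\phi(v)=h_{D,s_i}$.  At the context $(q_k,\omega)$, twice the expected loss
difference is
\[
  (v-f)^2-(h_{D,s_i}-f)^2
  =(v-q_k)^2-a^2-2(v-q_k)\sigma\chi_{s_k}+2a\sigma\chi_{s_i}\chi_{s_k}.
\]
If $i=k$, the last term equals $2a\sigma$.  If $i\ne k$, the first term is at
least $1/(16N^2)\ge2a\sigma$, and the last has posterior mean at least
$-2a\sigma|b_k|$.  In either case, the whole expression has posterior mean at
least $a\sigma-|b_k(\omega)|$.  Averaging proves the offline claim.  Online,
present the same i.i.d.\ examples and apply this calculation in each round to
the examples seen so far.  The map $\phi$ is the same in every round, so the
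bounds add.

With $\sigma=a$, the error is $\Omega(a^2)$ for sample sizes up to
$\Omega_\beta(a^{-\beta-3})$.  With $\sigma=1/4$, it is $\Omega(a)$ for sample
sizes up to $\Omega_\beta(a^{-\beta-1/2})$.  In each case, choose the least
admissible $D$ for the given $m$.
\end{proof}

\section{Discussion and Open Problems}

Our class-by-class characterization is for Lipschitz classes and, through
Remark~\ref{rem:lattice}, for classes with the same closure properties.  We do
not have one for arbitrary $\cH$.  H\"older classes with $\alpha>1$ are the
natural next case.  Their functions obey constraints involving more than two
points, which gives the learner further ways to cancel errors.

The online rate for individual classes is also open.  For Lipschitz functions
on $[0,1]$, Theorem~\ref{thm:general} gives swap regret
$\widetilde O(\sqrt T)$, whereas the offline rate corresponds to $T^{3/7}$.
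Our offline learner relies on estimating a cluster's mean before deciding where
to send it, and an adversarial sequence does not allow this.  With more than
two labels, the cluster means in a ball may lie in convex position, and we do
not know the right analogue of Lemma~\ref{lem:rounding}.

In sum, the worst class of a given dimension does make a learner pay for every
one of its $\eps^{-1/2}$ predicted values.  For Lipschitz classes, the payment
is set by how many values the geometry can force the learner to keep apart
within a small ball.  Randomization lowers that number, and with it the
exponent of the sample complexity.

\end{document}
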